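# Cosine K-means Recovers ICA Filters in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering whitened data is one of the simplest ways to learn features from unlabeled examples, and the features it finds look like those of Independent Component Analysis (ICA). Vinnikov & Shalev-Shwartz (2014) proved that a variant of K-means, called cosine-K-means, recovers the ICA filters of two Laplace sources. They conjectured that this holds in every dimension, and that it also holds for standard K-means. We prove the first conjecture and disprove the second.

Our main result is a sharp inequality, valid in every dimension, which identifies the source axes as the unique optimal centroids. It covers all i.i.d. non-Gaussian scale mixtures of Gaussians with finite mean, as well as dependent sources with exchangeable scales. It also covers a family of clustering objectives, one for each convex nondecreasing gain. We deduce recovery of the filters with an estimated whitening matrix, and an $m^{-1/2}$ convergence rate from $m$ exactly whitened examples. Finally, we show that standard K-means fails to recover the filters of two Laplace sources.

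## 1. Introduction

Coates et al. (2011) found that K-means, applied to whitened image patches, competes with far more elaborate feature learning methods. Its centroids resemble the edge filters produced by ICA. This is unexpected, because K-means describes an example by one dictionary element, while ICA combines all of them.

Vinnikov & Shalev-Shwartz (2014) proposed an explanation. They showed that a clustering algorithm solves the ICA task if it commutes with rotations and finds the coordinate axes when run on the sources. They called such algorithms "RISS". Their Theorem 3 states that cosine-K-means is RISS for Laplace sources in dimension $d=2$. The inequality needed for $d>2$ is their Conjecture 1. They also conjectured that standard K-means is RISS, and asked about other source distributions and about convergence rates.

We know of no published resolution of either conjecture. Schnass (2015) studied the same objective in dictionary learning. For signals with a gap between their largest coefficients and the rest, she found a *local* maximum at or near the true dictionary, which may be overcomplete. The closest global results concern Gaussian vectors. Mallat & Zeitouni (2011) proved that, among orthonormal bases, the eigenbasis of the covariance maximizes the expected largest squared coefficient. Ambrus (2012) found the extremes of the expected largest absolute coordinate when the total variance is fixed.

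In this work we prove Conjecture 1 for every $d$ and for a large class of sources. The centroids need not be orthogonal, and the sources may have anything from Gaussian to polynomial tails. The main new ingredient is that the *square* of the expected maximum of independent absolute Gaussians is submodular and convex in their variances. We also show that the constraints of cosine-K-means matter: without them, the two-dimensional theorem is false.

## 2. Background and Basic Definitions

### 2.1. K-means and cosine-K-means

Let $S=\{x^{(l)}\}_{l=1}^m\subseteq\mathbb R^d$ be a sample, with $d\ge2$. Standard K-means returns $2d$ centroids $c_1,\dots,c_{2d}$ that minimize
$$\frac1m\sum_{l=1}^m\min_j\|x^{(l)}-c_j\|_2^2 .$$

Cosine-K-means restricts the centroids to the form $\pm c_1,\dots,\pm c_d$ with $\|c_j\|_2=1$. Let $\mathcal C$ be the set of $d\times d$ matrices $C$ with unit rows $c_1,\dots,c_d$. Expanding the square shows that cosine-K-means maximizes the sample mean of $\|Cx\|_\infty$ over $\mathcal C$.

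More generally, a *gain* is a convex, nondecreasing, nonconstant function $\phi:[0,\infty)\to[0,\infty)$. The algorithm $\mathcal A^\phi$ returns $\{\pm c_j\}$, where $C\in\mathcal C$ maximizes
$$\hat J_S^\phi(C)=\frac1m\sum_{l=1}^m\phi(\|Cx^{(l)}\|_\infty).$$
The gain $\phi(t)=t$ gives cosine-K-means, and in this case we drop the superscript. The gain $t^2$ gives the spherical K-means of Coates & Ng (2012). The gain $(t-r/2)_+$ gives K-means with centroids $0,\pm rc_1,\dots,\pm rc_d$.

As in Vinnikov & Shalev-Shwartz (2014), all algorithms are ideal, meaning that they return a global optimum. Our convergence statements hold however ties are broken.

### 2.2. Independent Component Analysis (ICA)

We observe i.i.d. copies of $x=As$, where $A$ is an unknown invertible matrix and $s$ is the source vector. The task is to find the *filters*, the rows $w_1,\dots,w_d$ of $W=A^{-1}$, up to order and sign. A matrix $T$ is an *exact whitening matrix* if $T\,\mathbb E[xx^\top]T^\top=I$. It is a *sample whitening matrix* if this holds with the sample mean in place of the expectation.

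**Definition 1.** *The vector $s$ is an exchangeable scale mixture if $s_i=\sqrt{V_i}\,g_i$, where the $g_i$ are independent standard Gaussians, and $V\in[0,\infty)^d$ is independent of $g$ and has a permutation invariant law. We call $s$ sparse if $\Pr(V_1\ne V_2)>0$.*

If the $V_i$ are i.i.d., the sources are independent, and sparse simply means non-Gaussian. Standard exponential $V_i$ give the unit variance Laplace vector $s_{\rm lap}$. The definition also allows dependent scales, which are common in models of natural images (Hyvärinen et al., 2009).

### 2.3. Additional Notation

We write $J^\phi(C)=\mathbb E\,\phi(\|Cs\|_\infty)$. The error of $C$ is
$$\operatorname{dist}(C)=\min_\Pi\max_j\|c_j-\Pi_j\|_2,$$
where $\Pi$ ranges over signed permutation matrices with rows $\Pi_j$.

A matrix is *stochastic* if it is nonnegative and its rows sum to one. Its permanent is denoted by $\operatorname{per}$. For a permutation $\sigma$ of $[d]$ we put $v_\sigma=(v_{\sigma(1)},\dots,v_{\sigma(d)})$, and $\mathbb E_\sigma$ averages over all $\sigma$.

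A function $Q$ is *submodular* if $Q(v\vee v')+Q(v\wedge v')\le Q(v)+Q(v')$, with coordinatewise maximum and minimum. For smooth $Q$ on the open orthant, this is equivalent to $\partial_i\partial_jQ\le0$ for all $i\neq j$.

## 3. K-means and Gaussian maxima

It is natural to hope that each centroid separately prefers an axis. The opposite is true. For a unit vector $a$, concavity of the square root gives
$$\mathbb E|\langle a,s\rangle|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_ia_i^2V_i\Big)^{1/2}\ge\mathbb E|s_1| .$$
For a single pair of centroids, an axis is therefore the worst direction. A proof must use the competition between all $d$ pairs.

We condition on the scales, as is usual for Gaussian mixtures (see Eskenazis et al., 2018). Given $V$, the vector $Cs$ is Gaussian with covariance $C\operatorname{diag}(V)C^\top$. Its vector of variances is $PV$, where
$$P_{ji}=C_{ji}^2. \tag{1}$$
This leads us to define, for $u\ge0$ and nonnegative vectors $v$ of any length,
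$$N(v)=\max_j\sqrt{v_j}\,|g_j|,\qquad F_u(v)=\mathbb E\max\{u,N(v)\},\qquad F=F_0 .$$

If $C$ is orthogonal, then $P$ is doubly stochastic, and earlier arguments apply. Mallat & Zeitouni (2011) combine Šidák's inequality with majorization to handle the gain $t^2$. Ambrus (2012) studies $F$, and briefly $F_u$. His comparison of derivatives shows in effect that $F$ is Schur-convex, which handles the gain $t$.

In cosine-K-means, however, $P$ is only stochastic. Several centroids may load on the same source, and $PV$ need not be majorized by $V$. Moreover, $F$ is not convex, since it is homogeneous of degree $1/2$. We keep the use of Šidák's inequality, and overcome both difficulties by working with $F_u^2$.

## 4. Main results

We first state the inequality, then its consequences for ICA, and finally the negative result for standard K-means.

### 4.1. The axes are optimal in every dimension

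**Theorem 1.** *Let $d\ge2$, let $s$ be an exchangeable scale mixture, and let $\phi$ be a gain with $J^\phi(I)<\infty$. Then*
$$\mathbb E\,\phi(\|Cs\|_\infty)\le\mathbb E\,\phi(\|s\|_\infty)\qquad\text{for all }C\in\mathcal C. \tag{2}$$
*If $s$ is sparse, equality holds exactly for the signed permutation matrices. If $s$ is not sparse, equality holds for every orthogonal matrix.*

Conjecture 1 of Vinnikov & Shalev-Shwartz (2014) is the case $\phi(t)=t$, $s=s_{\rm lap}$. They state it for the uniform distribution on the $\ell_1$ sphere. This only rescales the objective, because $s_{\rm lap}/\|s_{\rm lap}\|_1$ has that distribution and is independent of $\|s_{\rm lap}\|_1$.

### 4.2. Cosine-K-means is "RISS"

The following definition and algorithm are those of Vinnikov & Shalev-Shwartz (2014), with a general source in place of $s_{\rm lap}$.

**Definition 2.** *A clustering algorithm is RISS for $s$ if it has two properties.*

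1. *An orthogonal transformation of the input transforms its possible outputs in the same way.*
2. *On a growing i.i.d. sample of $s$, its centroids, normalized to unit length and suitably labeled, converge almost surely to $\pm e_1,\dots,\pm e_d$.*

The algorithm `Cluster-ICA` computes a whitening matrix $T$, clusters the points $Tx^{(l)}$, and outputs $T^\top c$ for each normalized centroid $c$.

**Theorem 2.** *Let $s$ be a sparse exchangeable scale mixture and $\phi$ a gain with $\mathbb E\,\phi(2\|s\|_2)<\infty$. Then $\mathcal A^\phi$ is RISS for $s$. If also $\mathbb EV_1=1$, the output of `Cluster-ICA` with $\mathcal A^\phi$ converges almost surely to $\{\pm w_1,\dots,\pm w_d\}$, under either exact or sample whitening.*

*Proof.* Property 1 holds because $\mathcal C$ is invariant under right multiplication by orthogonal matrices.

Let $S$ be the sample of sources. Consider the compact set of matrices whose rows have norm at most $2$. On this set, $\phi(\|Cs\|_\infty)$ is continuous in $C$ and bounded by the integrable function $\phi(2\|s\|_2)$. Hence $J^\phi$ is continuous there, and $\hat J^\phi_S\to J^\phi$ uniformly, almost surely (van der Vaart, 1998, Example 19.8).

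Suppose that $B_m\to I$ and that $\hat C_m$ maximizes $\hat J^\phi_S(CB_m)$ over $\mathcal C$. By the uniform convergence, every limit point of $\hat C_m$ maximizes $J^\phi$. Theorem 1 then gives $\operatorname{dist}(\hat C_m)\to0$. Taking $B_m=I$ proves property 2.

For the last claim, let $\Sigma_m=I$ under exact whitening and $\Sigma_m=\frac1m\sum_ls^{(l)}s^{(l)\top}$ under sample whitening. In both cases $B_m=\Sigma_m^{-1/2}\to I$ almost surely. The matrix $U=TA\Sigma_m^{1/2}$ is orthogonal, and $T=UB_mW$. If the clustering step returns $C'$, then $\hat C_m=C'U$ maximizes $\hat J_S^\phi(CB_m)$. The output consists of the rows of $\pm C'T=\pm\hat C_mB_mW$, and the claim follows. □

For cosine-K-means with independent sources we also obtain a rate. By rotation invariance, it applies equally to exactly whitened ICA data.

**Theorem 3.** *Let the $V_i$ be i.i.d. and nonconstant, with mean $1$. There is $\kappa>0$, depending only on $d$ and the law of $V_1$, such that*
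$$J(I)-J(C)\ge\kappa\operatorname{dist}(C)^2\qquad\text{for all }C\in\mathcal C. \tag{3}$$
*If $\hat C$ is the output of cosine-K-means on $m$ i.i.d. copies of $s$, then for every $\epsilon>0$,*
$$\Pr\big(\operatorname{dist}(\hat C)>\epsilon\big)\le\frac{12\,d^{3/2}}{\kappa\,\epsilon\sqrt m}.$$
*For $s_{\rm lap}$ one can take $\kappa$ to be an absolute constant times $(d\ln d)^{-3/2}$. Thus a sample of size polynomial in $d$ and $1/\epsilon$ suffices.*

### 4.3. Standard K-means is not "RISS"

**Theorem 4.** *Let $d=2$. No set of four centroids minimizing $\mathbb E\min_j\|s_{\rm lap}-c_j\|_2^2$ has the form*
$$\{(a_+,0),\ (-a_-,0),\ (0,b_+),\ (0,-b_-)\},\qquad a_\pm,b_\pm\ge0. \tag{4}$$
*With probability one, the normalized centroids of standard K-means on an i.i.d. sample of $s_{\rm lap}$ do not converge to $\{\pm e_1,\pm e_2\}$.*

Theorems 3 and 4 are proved in Appendices B and C.

## 5. Proof of Theorem 1

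The proof rests on three lemmas. The first is known, and the other two are proved in Appendix A.

**Lemma 1** (Šidák, 1967; for strictness, Su et al., 2026, Lemma 9). *For a centered Gaussian vector $X$ and every $t>0$,*
$$\Pr(\|X\|_\infty\le t)\ge\prod_j\Pr(|X_j|\le t).$$
*The inequality is strict unless the covariance of $X$ is diagonal.*

The covariance may be singular, and coordinates with zero variance can be ignored. The next lemma is the key step.

**Lemma 2.** *For every $u\ge0$, the function $F_u^2$ is submodular and convex on $[0,\infty)^d$.*

The exponent $2$ is forced. Indeed, $F(v_1,v_2)=\sqrt{2(v_1+v_2)/\pi}$, so a smaller positive power is not convex and a larger one is not submodular. The two properties together let us pass from doubly stochastic to stochastic matrices.

**Lemma 3.** *Let $Q$ be permutation invariant, convex and submodular on $[0,\infty)^d$, and put*
$$\Delta(v)=Q(v)-\tfrac12Q(v_1,v_1,v_3,\dots,v_d)-\tfrac12Q(v_2,v_2,v_3,\dots,v_d).$$
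*Then $\Delta\ge0$, and every stochastic $d\times d$ matrix $P$ satisfies*
$$\mathbb E_\sigma Q(Pv_\sigma)\le Q(v)-(1-\operatorname{per}P)\,\mathbb E_\sigma\Delta(v_\sigma)\le Q(v).$$

*Proof.* [of Theorem 1] Let $P$ be as in (1), and fix $v$. By Cauchy–Schwarz and Lemmas 2 and 3,
$$\mathbb E_\sigma F_u(Pv_\sigma)\le\big(\mathbb E_\sigma F_u(Pv_\sigma)^2\big)^{1/2}\le F_u(v).$$
Subtracting $u$ gives $\mathbb E_\sigma\mathbb E(N(Pv_\sigma)-u)_+\le\mathbb E(N(v)-u)_+$.

Every gain can be written as $\phi(t)=\phi(0)+\int(t-u)_+\,d\nu(u)$ for a nonnegative measure $\nu$ on $[0,\infty)$. We integrate the last inequality against $\nu$ and then against the law of $V$. Since $V_\sigma$ has the same law as $V$, we get
$$\mathbb E\,\phi(N(PV))\le\mathbb E\,\phi(N(V))=J^\phi(I).$$
Lemma 1, applied conditionally on $V$, gives $J^\phi(C)\le\mathbb E\,\phi(N(PV))$. This proves (2).

Now suppose that $s$ is sparse and equality holds. All the expectations above are finite, so the conditional comparison from Lemma 1 is an equality for almost every $V$. A gain is strictly increasing on some half-line. The strict part of Lemma 1 therefore shows that $C\operatorname{diag}(V)C^\top$ is diagonal almost surely.

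Fix $j\ne k$ and put $\omega_i=C_{ji}C_{ki}$, so that $\langle\omega,V\rangle=0$ almost surely. By exchangeability, the same holds after swapping $V_i$ and $V_{i'}$. Subtracting gives $(\omega_i-\omega_{i'})(V_i-V_{i'})=0$ almost surely, and sparsity forces $\omega_i=\omega_{i'}$. Then $\omega_1\sum_iV_i=0$ almost surely, so $\omega=0$. The $d$ unit rows of $C$ thus have disjoint supports, and $C$ is a signed permutation matrix. Such matrices clearly attain equality.

If $s$ is not sparse, then $s=\sqrt{V_1}\,g$ is rotation invariant, and every orthogonal matrix attains equality. □

## 6. Interpreting the results of (Vinnikov & Shalev-Shwartz, 2014)

The experiments in that paper found the axes for Laplace, logistic, hyperbolic secant, Student's $t$ and Cauchy sources. All five are Gaussian scale mixtures (see Andrews & Mallows, 1974). For the hyperbolic secant, $V_1$ is the exit time of Brownian motion from $(-1,1)$, since then $\mathbb Ee^{-t^2V_1/2}=1/\cosh t$. Theorem 2 shows that cosine-K-means is RISS for each of them whenever the mean is finite, which excludes the Cauchy case. It also covers Bernoulli–Gaussian sources with any activation probability in $(0,1)$. Adding independent isotropic Gaussian noise to the sources preserves Definition 1.

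The authors noted that most of their examples are symmetric and unimodal with positive excess kurtosis. These properties do not suffice. Let two i.i.d. sources be uniform on $[-1,1]$ with probability $1-\theta$, and uniform on $[-\theta^{-1/2},\theta^{-1/2}]$ otherwise. As $\theta\to0$ the kurtosis tends to infinity. Yet the objective tends to $2/3$ at the axes and to the larger value $1/\sqrt2$ at the diagonals.

Exchangeability cannot simply be dropped either. Take three independent unit variance sources, where $s_1,s_2$ are Laplace and $s_3$ is Bernoulli–Gaussian with activation probability $\theta$. As $\theta\to0$ we have $\mathbb E|s_3|\to0$, so $J(I)\to\mathbb E\max\{|s_1|,|s_2|\}$. The rows $e_1,e_2,(e_1+e_2)/\sqrt2$ give a value that is strictly larger than this limit and does not depend on $\theta$.

Their experiments also placed the standard K-means centroids very close to the axes for $d=2$. This is compatible with Theorem 4, which shows that a bias exists but does not say that it is large.

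## 7. Discussion and Open Problems

We have shown that cosine-K-means solves the ICA task in every dimension. Among exchangeable scale mixtures with finite variance, the only exceptions are the rotation invariant sources, for which no method can identify the axes.

Several questions remain. Our results concern global optima and do not say when Lloyd's iterations reach them. We have not treated standard K-means for $d\ge3$, or overcomplete mixing matrices. The dependence on $d$ in Theorem 3 is probably far from optimal. Finally, we do not know whether (2) holds for every nondecreasing $\phi$. If it does, bounded gains would bring Cauchy sources within reach.

## A. Theorem 1 proofs

*Proof.* [of Lemma 2] We first treat $Q=F^2$ on $(0,\infty)^n$, for any $n\ge2$. Subscripts on $F$ and $Q$ denote partial derivatives in this part of the proof.

**Derivatives.** Let $f_j$ and $G_j$ be the density and distribution function of $\sqrt{v_j}|g_j|$. Then
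$$f_j(t)=\sqrt{\frac2{\pi v_j}}\,e^{-t^2/(2v_j)},\qquad f_j'(t)=-\frac{t f_j(t)}{v_j},\qquad\frac{\partial G_j(t)}{\partial v_j}=-\frac{tf_j(t)}{2v_j}.$$
Put $L(x)=\int_x^\infty f_1f_2\,dt$ and $K(x)=\int_0^xf_1f_2\,dt$. We define three positive decreasing functions, and integrate each by parts:
$$\begin{aligned}
h_1(x)&=\frac1{v_1}\int_x^\infty tf_1G_2\,dt=f_1(x)G_2(x)+L(x),\\
h_2(x)&=\frac1{v_2}\int_x^\infty tf_2G_1\,dt=f_2(x)G_1(x)+L(x),\\
h(x)&=\frac{v_1+v_2}{v_1v_2}\int_x^\infty t^2f_1f_2\,dt=xf_1(x)f_2(x)+L(x).
\end{aligned}$$

Let $M=\max_{j\ge3}\sqrt{v_j}|g_j|$, with $M=0$ if $n=2$. As in Ambrus (2012), we start from
$$F(v)=\int_0^\infty\big(1-G_1(t)G_2(t)\Pr(M\le t)\big)\,dt.$$
Gaussian decay justifies differentiating under the integral. By Fubini's theorem,
$$F_1=\tfrac12\mathbb Eh_1(M),\qquad F_2=\tfrac12\mathbb Eh_2(M),\qquad F_{12}=-\frac{\mathbb Eh(M)}{4(v_1+v_2)}.$$

**A pointwise inequality.** We claim that $h_1h_2\le L(0)h$. Using $L(0)=K+L$ and expanding, with all functions evaluated at $x$, we find
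$$L(0)h-h_1h_2=f_1f_2\,\big(xK-G_1G_2\big)+L\,\big(K+xf_1f_2-f_1G_2-f_2G_1\big).$$
The two brackets equal, respectively,
$$\frac12\int_0^x\!\!\int_0^x\big(f_1(t)-f_1(t')\big)\big(f_2(t)-f_2(t')\big)\,dt\,dt'$$
and
$$\int_0^x\big(f_1(t)-f_1(x)\big)\big(f_2(t)-f_2(x)\big)\,dt.$$
Both are nonnegative because $f_1$ and $f_2$ are decreasing. This proves the claim.

**Submodularity.** Two decreasing functions of the same random variable have nonnegative covariance. Hence
$$F_1F_2\le\tfrac14\mathbb E[h_1(M)h_2(M)]\le\tfrac14L(0)\,\mathbb Eh(M).$$
A Gaussian integral gives $(v_1+v_2)L(0)=\sqrt{2(v_1+v_2)/\pi}$. This equals $F(v_1,v_2)$, by the identity $\max\{|x|,|y|\}=\frac12(|x+y|+|x-y|)$. Therefore
$$-Q_{12}=-2(FF_{12}+F_1F_2)\ge\frac{\mathbb Eh(M)}{2(v_1+v_2)}\,\big(F(v)-F(v_1,v_2)\big)\ge0. \tag{5}$$
By symmetry, all mixed second derivatives of $Q$ are nonpositive, so $Q$ is submodular. Note that (5) remains valid when some of $v_3,\dots,v_n$ vanish, since those coordinates can be deleted.

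**Convexity.** We now use the principle, going back to Choquet (1954), that a submodular function which is homogeneous of degree one is convex. Differentiating Euler's identity for $Q$ gives $\sum_jQ_{ij}v_j=0$. Thus for every $z\in\mathbb R^n$,
$$\sum_{i,j}Q_{ij}z_iz_j=\sum_{i<j}(-Q_{ij})\,v_iv_j\Big(\frac{z_i}{v_i}-\frac{z_j}{v_j}\Big)^2\ge0.$$
Both properties extend to $[0,\infty)^n$ by continuity.

**The case $u>0$.** Append to $v\in[0,\infty)^d$ a block of $n$ coordinates, each equal to $u^2/(2\ln n)$. The maximum over this block tends to $u$ in $L^1$, because $\max_{j\le n}|g_j|/\sqrt{2\ln n}\to1$ in $L^1$. So $F_u(v)^2$ is a pointwise limit of convex submodular functions of $v$, and inherits both properties. □

*Proof.* [of Lemma 3] Submodularity, applied to $v$ and to $v$ with its first two coordinates swapped, gives $\Delta\ge0$.

Let $\pi:[d]\to[d]$ be a random map whose values are independent, with $\Pr(\pi(j)=i)=P_{ji}$. The probability that $\pi$ is a bijection is $\operatorname{per}P$. Define
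$$R(\pi)=\mathbb E_\sigma\,Q\big(v_{\sigma(\pi(1))},\dots,v_{\sigma(\pi(d))}\big).$$
Since $(Pv_\sigma)_j=\mathbb E_\pi v_{\sigma(\pi(j))}$, convexity gives
$$\mathbb E_\sigma Q(Pv_\sigma)\le\mathbb E_\pi R(\pi).$$
If $\pi$ is a bijection, then $R(\pi)=Q(v)$. If its range has size $d-1$, then $R(\pi)=Q(v)-\mathbb E_\sigma\Delta(v_\sigma)$ by symmetry. It therefore suffices to show that the range of any non-bijective $\pi$ can be enlarged by one element without decreasing $R$.

Choose a value $i$ that $\pi$ takes at least twice, a position $j$ with $\pi(j)=i$, and a value $i'$ that $\pi$ misses. Let $\pi'$ agree with $\pi$ except that $\pi'(j)=i'$.

Fix $\sigma$. Let $H(x,y)$ be the value of $Q$ with $x$ in position $j$, with $y$ in the other positions of $\pi^{-1}(i)$, and with $v_{\sigma(\pi(k))}$ in each remaining position $k$. Submodularity gives
$$H(x,x)+H(y,y)\le H(x,y)+H(y,x).$$
Take $x=v_{\sigma(i)}$ and $y=v_{\sigma(i')}$, and let $\sigma'$ be $\sigma$ with its values at $i$ and $i'$ swapped. The left side is the sum of the terms of $R(\pi)$ for $\sigma$ and $\sigma'$. The right side is the corresponding sum for $R(\pi')$. Averaging over $\sigma$ yields $R(\pi)\le R(\pi')$. □

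## B. Theorem 3 proof

Let $P$ be as in (1), and put $\rho=\operatorname{per}P$. We show that $\operatorname{dist}(C)^2\le6(1-\rho)$, and that $J(I)-J(C)\ge\kappa_0(1-\rho)$ for some $\kappa_0>0$. Then (3) holds with $\kappa=\kappa_0/6$.

**The permanent controls the error.** We always have $\operatorname{dist}(C)^2\le2$, so we may assume $\rho>2/3$. Consider the random map $\pi$ from the proof of Lemma 3. Once its other values are fixed, at most one value of $\pi(j)$ makes it a bijection. So each row $j$ has an entry $P_{j,i(j)}\ge\rho$.

If $i(j)=i(k)$ for some $j\ne k$, then $1-\rho\ge\rho^2$, which contradicts $\rho>2/3$. Hence $j\mapsto i(j)$ is a permutation. With the appropriate signs,
$$\|c_j\pm e_{i(j)}\|_2^2=2-2\sqrt{P_{j,i(j)}}\le2(1-\rho).$$

**The gap for $d\ge3$.** Apply Lemma 3 to $Q=F^2$. Using Cauchy–Schwarz and $\sqrt{x^2-y}\le x-y/(2x)$, we get, for $v\ne0$,
$$\mathbb E_\sigma F(Pv_\sigma)\le F(v)-(1-\rho)\frac{\mathbb E_\sigma\Delta(v_\sigma)}{2F(v)}.$$
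By Lemma 1 we may take $\kappa_0=\mathbb E[\Delta(V)/(2F(V))]$, where $0/0=0$. For $v_1<v_2$,
$$\Delta(v)=\frac12\iint_{[v_1,v_2]^2}-Q_{12}(x,y,v_3,\dots,v_d)\,dx\,dy. \tag{6}$$
By (5), this is positive when $v_3>0$. The event $\{V_1<V_2,\ V_3>0\}$ has positive probability, so $\kappa_0>0$.

**The gap for $d=2$.** Fix $v$ with $w=v_1+v_2>0$. For a uniform permutation $\sigma$ and an independent uniform sign $\varepsilon$, put
$$Z=\sum_iv_{\sigma(i)}(C_{1i}+\varepsilon C_{2i})^2.$$
Then $\mathbb EZ=w$ and $Z\le4w$. Recall that $\max\{|x|,|y|\}=\frac12(|x+y|+|x-y|)$. Given the scales $v_\sigma$, and after averaging over $\sigma$, the objective is therefore $\sqrt{2/\pi}\,\mathbb E\sqrt Z$ at $C$ and $\sqrt{2w/\pi}$ at $I$.

With $\omega_i=C_{1i}C_{2i}$ we have $\omega_1^2+\omega_2^2=1-\rho$. Conditioning on $\sigma$ gives
$$\begin{aligned}\operatorname{Var}Z\ge4\,\mathbb E_\sigma\langle v_\sigma,\omega\rangle^2&=w^2(\omega_1+\omega_2)^2+(v_1-v_2)^2(\omega_1-\omega_2)^2\\&\ge2(v_1-v_2)^2(1-\rho).\end{aligned}$$
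It follows that
$$\sqrt w-\mathbb E\sqrt Z=\frac{\mathbb E(\sqrt Z-\sqrt w)^2}{2\sqrt w}\ge\frac{\operatorname{Var}Z}{18w^{3/2}}\ge\frac{(v_1-v_2)^2}{9w^{3/2}}(1-\rho).$$
Averaging over $V$ gives a positive $\kappa_0$.

**The Laplace constant.** We may assume $d\ge3$. The symbols $\gtrsim$ and $\lesssim$ hide absolute constants. Let $\ell=\ln d$, $t=(\ell+t_0)/\sqrt2$ and $M=\max_{j\ge3}|s_j|$. Let $\mathcal E$ be the event that
$$\max_{j\ge3}V_j\in[\ell,\ell+1]\qquad\text{and}\qquad\Pr(M\le t\mid V_3,\dots,V_d)\ge\tfrac12.$$
The first condition has probability $(1-\frac1{ed})^{d-2}-(1-\frac1d)^{d-2}\gtrsim1$. By Markov's inequality, the second fails with probability at most $2de^{-\sqrt2t}=2e^{-t_0}$. We fix an absolute constant $t_0$ large enough that $\Pr(\mathcal E)\gtrsim1$.

On $\mathcal E$, consider $v=(x,y,V_3,\dots,V_d)$ with $x,y\in[\ell,\ell+1]$. The quantities in (5) at this point satisfy
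$$\mathbb Eh(M)\ge\tfrac12tf_1(t)f_2(t)\ge\frac{t\,e^{-t^2/\ell}}{\pi(\ell+1)}\gtrsim d^{-1/2}$$
and
$$F(v)-F(x,y)\ge F(x,y,\ell)-F(x,y)\gtrsim\sqrt\ell.$$
The last bound follows from homogeneity and compactness, since $x/\ell$ and $y/\ell$ lie in $[1,2]$. Hence $-Q_{12}(v)\gtrsim(d\ell)^{-1/2}$.

The event $\{V_1\le\ell,\ \ell+1\le V_2\le\ell+2\}$ is independent of $\mathcal E$ and has probability $\gtrsim1/d$. When both events occur, (6) gives $\Delta(V)\gtrsim(d\ell)^{-1/2}$, while $F(V)\le\sqrt{2(\ell+2)\ln(2d)}\lesssim\ell$. Therefore $\kappa_0\gtrsim(d\ell)^{-3/2}$.

**The rate.** We use the standard peeling argument (compare van der Vaart, 1998, Theorem 5.52). Let $Y(r)\ge0$ be the supremum of $(\hat J_S-J)(C)-(\hat J_S-J)(I)$ over matrices with $\max_j\|c_j-e_j\|_2\le r$.

We need the contraction inequality of Maurer (2016). For functions $\psi_l:\mathbb R^d\to\mathbb R$ that are $1$-Lipschitz in $\ell_2$, any bounded set of tuples $(z_1,\dots,z_m)$, and independent uniform signs, it states that
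$$\mathbb E\sup_z\sum_l\varepsilon_l\psi_l(z_l)\le\sqrt2\;\mathbb E\sup_z\sum_{l,j}\varepsilon_{lj}z_{lj}.$$
After symmetrization, we apply it with $z_l=(C-I)s^{(l)}$ and $\psi_l(z)=\|s^{(l)}+z\|_\infty-\|s^{(l)}\|_\infty$. This gives
$$\mathbb EY(r)\le\frac{2\sqrt2\,r}m\sum_{j=1}^d\mathbb E\Big\|\sum_l\varepsilon_{lj}s^{(l)}\Big\|_2\le\frac{2\sqrt2\,r\,d^{3/2}}{\sqrt m}.$$

Permute the rows of $\hat C$ and change their signs so that $I$ attains $\operatorname{dist}(\hat C)$. Suppose that $2^n\epsilon<\operatorname{dist}(\hat C)\le2^{n+1}\epsilon$. Since $\hat J_S(\hat C)\ge\hat J_S(I)$, inequality (3) implies $Y(2^{n+1}\epsilon)\ge\kappa4^n\epsilon^2$. By Markov's inequality and a union bound,
$$\Pr\big(\operatorname{dist}(\hat C)>\epsilon\big)\le\sum_{n\ge0}\frac{2\sqrt2\cdot2^{n+1}d^{3/2}}{4^n\kappa\,\epsilon\sqrt m}\le\frac{12\,d^{3/2}}{\kappa\,\epsilon\sqrt m}.\qquad\square$$

## C. Theorem 4 proof

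Rescale the source $(x,y)$ to have density $\frac14e^{-|x|-|y|}$. Adding a new point to a finite set of centroids strictly lowers the cost, so an optimal set has four distinct points. Suppose that a set of the form (4) is optimal. We first make it symmetric, and then improve it.

**Reduction to a symmetric set.** Let $D(x,y)$ be the squared distance to the nearest centroid. Translating all centroids by $(t,0)$ gives the cost
$$\frac14\iint D(x,y)\,e^{-|x+t|-|y|}\,dx\,dy.$$
By dominated convergence, its derivative at $t=0$ is $-\mathbb E[D\operatorname{sign}x]$. Optimality thus implies $\mathbb E[D;x>0]=\mathbb E[D;x<0]$.

Say $a_-\le a_+$, and replace $a_+$ by $a_-$. This leaves $D$ unchanged on $\{x<0\}$ and makes it even in $x$. The new cost is $2\,\mathbb E[D;x<0]$, so the new set is also optimal. Repeating the argument for $y$, and swapping the coordinates if needed, we obtain an optimal set $\{(\pm a,0),(0,\pm b)\}$ with $a\ge b>0$.

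**The best symmetric set.** For $a\ge b>0$ put
$$p=\frac ba,\qquad\mu=\frac1{1+p},\qquad\xi=\frac{a^2-b^2}{2a},\qquad q=e^{-\xi}.$$
The variables $|x|$ and $|y|$ are standard exponentials. Hence the cost is $4-\Gamma(a,b)$, where
$$\begin{aligned}\Gamma(a,b)&=\mathbb E\max\{2a|x|-a^2,\ 2b|y|-b^2\}\\&=2b-b^2+2a\,\mathbb E(|x|-\xi-p|y|)_+=2b-b^2+2aq\mu.\end{aligned}$$
On the diagonal, $\Gamma(b,b)=3b-b^2\le9/4$, whereas $\Gamma(2,1)=1+\frac83e^{-3/4}>9/4$. So the optimum has $0<p<1$, and both partial derivatives of $\Gamma$ vanish there.

The equation $\partial_a\Gamma=0$ reads $a(1+p^2)/2=2-\mu$. It gives
$$b=\frac{2p(1+2p)}{1+p^2}\,\mu,\qquad\xi=\frac{(1+2p)(1-p)}{1+p^2}. \tag{7}$$
The other equation is
$$\tfrac12\partial_b\Gamma=1-b+q\mu(b-\mu)=0. \tag{8}$$
Substituting (7) into (8) yields
$$(1-q)(3p-1)=p(1-p)(2-p).$$

We claim that $p^2+p<1$. Otherwise $3p-1\ge p(2-p)>0$, and the last equation gives $q\ge p$. But we would also have $p(1+2p)\ge1+p^2$, so $\xi\ge(1-p)/p$ by (7). Then $q<1/(1+\xi)\le p$, a contradiction. The claim and (7) now give
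$$b<2\mu. \tag{9}$$

**An improvement.** For small $z>0$, move the vertical centroids to $(0,b+z)$ and $(0,-b+z)$. Write the new cost as $4-\Gamma_z$.

First consider a restricted assignment, in which points with $y>0$ may not use the lower centroid and points with $y<0$ may not use the upper one. In place of $\Gamma_z$, this assignment achieves
$$\tfrac12\big(\Gamma(a,b+z)+\Gamma(a,b-z)\big)=\Gamma(a,b)+\tfrac12z^2\,\partial_b^2\Gamma+o(z^2).$$

Fix $0<\xi'<\xi$. For small $z$, the restricted assignment sends the whole rectangle $\{|x|<\xi',\ 0<y<z\}$ to the upper centroid. Sending it to the lower centroid instead reduces each squared distance by $4b(z-y)$. The total saving is $(1-e^{-\xi'})\,bz^2+O(z^3)$. Letting $\xi'\uparrow\xi$, we obtain
$$\liminf_{z\downarrow0}\frac{\Gamma_z-\Gamma(a,b)}{z^2}\ge\tfrac12\partial_b^2\Gamma+b(1-q).$$

Since $\partial_b(q\mu)=q\mu(b-\mu)/a$ and $\partial_b\mu=-\mu^2/a$,
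$$\tfrac12\partial_b^2\Gamma=-1+q\mu+\frac{q\mu}a\big((b-\mu)^2+\mu^2\big).$$
Using (8), the identity $1-\mu=\mu b/a$, and then (9), we conclude that
$$\tfrac12\partial_b^2\Gamma+b(1-q)=\frac{q\mu}a\big(-b(b-\mu)+(b-\mu)^2+\mu^2\big)=\frac{q\mu^2}a\,(2\mu-b)>0.$$
This contradicts optimality, and proves the first statement.

**Finite samples.** Almost surely, the empirical measure converges to the Laplace law weakly and in second moment. It therefore converges in the quadratic Wasserstein distance. The distance to a set of centroids is a $1$-Lipschitz function. Hence the square roots of the empirical and population costs differ by at most this Wasserstein distance, uniformly over all sets of centroids. It follows that the population costs of the empirical minimizers tend to the optimal cost.

Pass to a subsequence along which each centroid either converges or escapes to infinity. By Fatou's lemma, the finite limits form an optimal set, so all four centroids converge. If the normalized centroids converged to $\{\pm e_1,\pm e_2\}$, this optimal set would have the form (4), which we have ruled out. □
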